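\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{define}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Symbolic Observers with Boundedly Many Candidates:\\
A Sharp Sensing Threshold for Generic Plants with Hidden Modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much sensing keeps the candidate list of a symbolic observer bounded as its precision $\kappa$ tends to zero.
The plant operates in a compact subset of $\R^n$ and has finitely many inputs.
Hidden modes, such as unacknowledged input dropouts, switch it among finitely many smooth maps with invertible Jacobians.
We assume a regularity condition and prove that it is generic.
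The observer receives one of $L$ symbols per step through a channel with detectable dropouts and worst-case delivery rate $\varrho$.
We define a growth exponent $P$ from the Jacobians and the mode graph.
If $P>\varrho\log L$, no encoder keeps the list bounded, even if it knows the entire run.
If $P<\varrho\log L$, a memoryless quantizer of one scalar output suffices, provided that the observer sets its cells at each step.
The observer then has $O(\kappa^{-n})$ states, whereas a grid of precision $\kappa$ has $2^{\Theta(\kappa^{-n})}$ subsets.
Without hidden choices, $L-1$ comparators and a single candidate suffice.
Finally, let $P<\varrho\log L$, and suppose that some controller with a fixed sensor enforces safety from a known initial state against disturbances of a sufficiently large constant times $\kappa$.
Then a controller with $O(\kappa^{-n})$ states that also uses the quantizer enforces it, up to $O(\kappa)$, against disturbances of size $\kappa$.
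\end{abstract}

\section{Introduction}

Symbolic control replaces a plant with real-valued states by a finite model, solves the control problem on the model, and refines the solution \cite{Tabuada}.
Contractive simulation relations \cite{RT} add a guarantee of recovery: an error $\epsilon$ is followed by an error of at most $\kappa+\beta\epsilon$.

When the state is not measured, the controller needs an observer.
Mizoguchi and Ushio \cite{MU} build one from a finite abstraction by the subset construction.
Their observer maintains a list of candidates for the state, and their controller applies an input that is allowed for every candidate.
The same construction solves games of imperfect information \cite{Reif,CDHR} and appears in later work on symbolic output feedback \cite{MOS,KZZ}.
Its weakness is its size, since a grid of precision $\kappa$ in $\R^n$ has $2^{\Theta(\kappa^{-n})}$ subsets.
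Yet in the example of \cite{MU}, which has dropouts on both channels, the observer has only ten states at the chosen precision.
This raises the question of when the list can be kept short, and the observer small, at \emph{every} precision.

A long list reflects missing information, so the question is related to data-rate theorems \cite{TM}.
For deterministic nonlinear plants, the limiting rates are the restoration entropy \cite{MP,Kawan,KMP} and the estimation entropy \cite{LM}.
For switched plants, there are upper bounds when the switching is unknown \cite{SM}, and an exact rate for linear dynamics with known switching \cite{BJ}.
These results use an encoder that measures the whole state and runs a model of the plant, which is what an output feedback system lacks.
Memoryless encoders have been used for scalar linear plants \cite{Sahai}.
For linear plants whose current output is quantized, sufficient conditions are given in \cite{WZL}, and separate necessary and sufficient conditions in \cite{OI}.

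In this paper, we answer the question for generic nonlinear plants with hidden modes, apart from one boundary case.
Our sensor sees one scalar output, has no memory, and reports one of $L$ symbols.
Unlike the fixed sensor of \cite{MU}, its cells are set by the observer.
We define a growth exponent $P(\beta)$ and compare it with the rate $\varrho\log L$ of the channel.
Under a regularity condition, which is generic by Theorem \ref{thm_generic}, we prove the following.
\begin{itemize}
\item A bounded list whose error contracts at rate $\beta$ is possible if $P(\beta)<\varrho\log L$, with $O(\kappa^{-n})$ observer states. It is impossible for every encoder if $P(\beta)>\varrho\log L$ (Theorem \ref{thm_main}).
\item Ordinary comparators suffice under a possibly stronger inequality. Without hidden choices the two inequalities coincide, and one candidate is enough (Theorem \ref{thm_threshold}). In particular, the restoration entropy is also the limiting rate for comparators on one generic output.
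\item If $P(1)<\varrho\log L$, adding our sensor to a fixed sensor makes a safety design with $O(\kappa^{-n})$ states complete, for a known initial state and up to margins of order $\kappa$ (Theorem \ref{thm_control}).
\end{itemize}

The proofs adapt several known ideas.
Cutting a net of hypotheses near its median is used in contextual search \cite{LLS}, and multiplicative penalties are used in \cite{LW}.
The exponent is a singular-value pressure in the style of \cite{Falconer}.
The genericity argument is in the tradition of \cite{Takens,Aeyels}.
The new difficulty is that every symbol must be worth almost its full $\log L$, although many candidates may predict the same output and each of them keeps branching.

The remaining sections are arranged as follows.
Section \ref{Sec_pre} defines the plant, the exponent, and regularity.
Section \ref{Sec_obs} constructs the observer and states the results on its size.
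Section \ref{Sec_control} treats output feedback.
Section \ref{Sec_proofs} contains the proofs, and Section \ref{Sec_example} revisits the example of \cite{MU}.

\section{Preliminaries}
\label{Sec_pre}

\subsection{Plants, Sensors, and Observers}

We write $|\cdot|$ for the Euclidean norm and $X^\delta$ for the closed $\delta$-neighborhood of a set $X$.

\begin{define}
A \emph{plant} consists of:
\begin{itemize}
\item a compact operating region $X\subset\R^n$ and a finite input set $U$;
\item $C^1$ maps $f_i:\R^n\to\R^n$, $i\in I=\{1,\dots,M\}$, and a $C^1$ output $h:\R^n\to\R$;
\item a finite \emph{mode graph} with vertex set $Q$ and edge labels $(u,i)\in U\times I$, in which every vertex has an outgoing edge for every $u$.
\end{itemize}
A \emph{$\kappa$-run} is a path $q_0,q_1,\dots$ with labels $(u_t,i_t)$, together with sequences
\begin{align*}
x_{t+1}=f_{i_t}(x_t)+w_t,\qquad z_t=h(x_t)+v_t,\qquad |w_t|,|v_t|\le\kappa .
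\end{align*}
The plant has \emph{no hidden choice} if the index $i$ on an edge is a function of its input $u$.
\end{define}

The input $u_t$ is known, while $q_t$ and $i_t$ are hidden.
Only the values of the maps near $X$ matter, so we assume that they have a common Lipschitz constant $G\ge2$.
The \emph{orbit} of $x$ under a word $\sigma=i_0\cdots i_{T-1}\in I^T$ is given by $x_0=x$ and $x_{t+1}=f_{i_t}(x_t)$.
It has length $T$, and we write $F_\sigma(x)=x_T$.
The word is \emph{admissible} for $u\in U^T$ if the pairs $(u_t,i_t)$ label a path of the mode graph.
Orbits are taken under arbitrary words unless we say otherwise.

The output channel produces the label sequence $d_t\in\{0,1\}$ of an arbitrary infinite path in a second finite graph.
A step with $d_t=1$ is a \emph{delivery}.
Let $\varrho$ be the least mean label of a cycle in this graph, and let $c_0$ be its number of vertices.
We assume $\varrho>0$.
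Removing cycles from a path shows that any $T$ consecutive steps contain at least $\varrho T-c_0$ deliveries.
Running around an optimal simple cycle gives at most $\varrho T+c_0$.

Fix an integer $L\ge2$.
A \emph{sensor map} is a function $g:\R\to\{1,\dots,L\}$ that is locally constant outside finitely many points, called \emph{cuts}.
A nondecreasing sensor map is a \emph{threshold map}; it is realized by $L-1$ comparators.

At time $t$, an \emph{observer} announces a finite list $\mathcal L_t\subset\R^n$ of candidates and selects a sensor map $g_t$, both as functions of the past inputs and symbols.
It then receives the symbol $y_t=d_t\,g_t(z_t)$ and learns $u_t$.
Thus a dropout is received as $0$ and can be recognized.
The commands $g_t$ reach the sensor reliably, and their size is not counted.
The observer has $m$ \emph{states} if it is realized by a deterministic automaton with $m$ states that reads the pairs $(y_t,u_t)$.
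For the lower bound we also allow an \emph{encoder}, which replaces $g_t(z_t)$ by any symbol in $\{1,\dots,L\}$ depending on the entire run and the entire sequence $(d_t)$.

\begin{define}
\label{def_attain}
A rate $\beta\in\,]0,1]$ is \emph{attainable} if there are constants $K,C\ge1$ and $\epsilon_0>0$ with the following property.
For all $\kappa\in\,]0,\epsilon_0]$, $\epsilon\ge\kappa$, and $\hat x\in\R^n$, there is an observer such that
\begin{align}
\label{eq_goal}
\#\mathcal L_t\le K,\qquad \mathrm{dist}(x_t,\mathcal L_t)\le C(\beta^t\epsilon+\kappa)
\end{align}
for every channel sequence, every $\kappa$-run with $|x_0-\hat x|\le\epsilon$, and every $t$ with $x_0,\dots,x_t\in X^{\epsilon_0}$.
\end{define}

For $\beta<1$, the error bound in (\ref{eq_goal}) is, up to the constant $C$, the one obtained by iterating a contractive simulation relation.
For $\beta=1$, we ask only for a bounded list at every precision.
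The inputs and the initial mode are arbitrary.
Since $\epsilon$ is arbitrary as well, the initial state may be completely unknown.

\subsection{Growth Exponents and Regularity}

For a matrix $A$ with singular values $s_1,\dots,s_n$, let $\psi(A)=\prod_j\max\{1,s_j\}$.
This is the largest norm of an exterior power of $A$, so $\psi(AB)\le\psi(A)\psi(B)$.

\begin{define}
For $\beta\in\,]0,1]$, let
\begin{align}
\label{eq_Lambda}
\Lambda_T=\max_{x\in X,\ u\in U^T}\ \sum_\sigma\psi\bigl(\beta^{-T}DF_\sigma(x)\bigr),
\qquad P(\beta)=\lim_{T\to\infty}\frac1T\log\Lambda_T .
\end{align}
The sum is over the words admissible for $u$ under which the orbit of $x$ lies in $X$.
Define $\bar\Lambda_T$ and $\bar P(\beta)$ in the same way, with the maximum over input words replaced by the maximum over feedback rules $u_t=\pi(i_0\cdots i_{t-1})$.
\end{define}

Both sequences are submultiplicative, so the limits exist in $[-\infty,\infty[$.
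Clearly $P\le\bar P$, with equality if there is only one input or no hidden choice.
For a single map and a forward invariant $X$ that is the closure of its interior, $P(1)$ is the restoration entropy \cite{MP,Kawan}.

Some assumption on the output is needed, since a constant $h$ gives no information.

\begin{define}
The plant is \emph{regular} if every $Df_i$ is invertible on $X$, and there are a constant $\mu$ and a nondecreasing function $\omega(N)=o(N)$ such that every orbit $x_0,\dots,x_N$ in $X$ satisfies the following conditions.
\begin{itemize}
\item[(R1)] For each $p\in X$, at most $\mu$ words of length $N$ have an orbit in $X$ from $p$ to $x_N$.
\item[(R2)] For each $p\in X$, there are at most $\omega(N)$ times $t$ for which some orbit in $X$ of length $t$ from $p$ ends at a point $x\ne x_t$ with $h(x)=h(x_t)$.
\item[(R3)] If $\xi_0\ne0$ and $\xi_{t+1}=Df_{i_t}(x_t)\xi_t$, then $Dh(x_t)\xi_t=0$ for at most $\omega(N)$ times $t$.
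\end{itemize}
\end{define}

\begin{thm}
\label{thm_generic}
Fix $X$ and $M$.
Among the $C^\infty$ tuples $(f_1,\dots,f_M,h)$ with every $Df_i$ invertible on $X$, the regular ones contain a residual set in the Whitney $C^\infty$ topology.
\end{thm}

\subsection{Known Results}

We use the following three theorems.
\begin{itemize}
\item[(F1)] \emph{Necklace splitting} \cite{Alon}. For any $k$ finite atomless measures on a bounded interval, there is a sensor map $g$ with at most $k(L-1)$ cuts such that every set $g^{-1}(y)$ carries exactly $1/L$ of each measure. For $k=1$, quantiles give a threshold map.
\item[(F2)] \emph{Szemer\'edi's theorem} \cite{Szemeredi}. For fixed $n$, the largest subset of $\{0,\dots,N\}$ with no $n$-term arithmetic progression has size $o(N)$.
\item[(F3)] \emph{Multijet transversality} \cite[Theorem II.4.13]{GG}. For a smooth map on $\R^n$, consider the data formed by $s$ distinct points and the values and first derivatives of the map at these points. Given a submanifold of such data of codimension greater than $ns$, a residual set of maps has no data in it. By stratification, the same holds for any countable family of semialgebraic sets of such codimensions.
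\end{itemize}

\section{Observer Design}
\label{Sec_obs}

In this section, we define the observer except for its sensor maps, which are chosen in Section \ref{Sec_proofs}.

Fix $\beta$ and a block length $T$.
Let $\delta\in\,]0,1]$ be so small that
\begin{align}
\label{eq_lin}
|F_\sigma(x)-F_\sigma(p)-DF_\sigma(p)(x-p)|\le\tfrac14\beta^T|x-p|
\end{align}
for $p\in X^1$, $|x-p|\le\delta$, and $\sigma\in I^T$.
Put
\begin{align*}
\nu=\frac{\beta^T}{4G^T},\qquad \bar r=\frac{\delta}{4G^T},\qquad \epsilon_0=\nu\bar r,\qquad
r_k=\max\bigl\{\beta^{kT}\min\{\epsilon,\bar r\},\ \kappa/\nu\bigr\}.
\end{align*}
Block $k$ consists of the steps $kT,\dots,(k+1)T-1$ and has \emph{radius} $r_k$.
For $\kappa\le\epsilon_0$, we have $r_k\le\bar r$ and $r_{k+1}=\max\{\beta^Tr_k,\kappa/\nu\}$.

Let $\Gamma_r=(r/\sqrt n)\mathbb Z^n$, so that every point is within $r/2$ of $\Gamma_r$.
For $\sigma\in I^T$, the set $\Ch_k(p,\sigma)$ of \emph{children} consists of the points of $\Gamma_{r_{k+1}}$ within $r_{k+1}$ of the ellipsoid
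$\{F_\sigma(p)+DF_\sigma(p)\xi : |\xi|\le r_k\}$.
The grid cubes centered at the children lie in a box with sides $2r_ks_j+3r_{k+1}$, where the $s_j$ are the singular values of $DF_\sigma(p)$.
Comparing volumes gives
\begin{align}
\label{eq_children}
\#\Ch_k(p,\sigma)\le c_1\,\psi\bigl(\beta^{-T}DF_\sigma(p)\bigr),\qquad c_1=(5\sqrt n)^n .
\end{align}

\begin{define}
\label{def_observer}
Time is divided into \emph{phases}, each made of whole blocks.
The radius $r$ of a phase is that of its first block, and $\Delta=3G^{T+1}r$.
A phase begins with a finite set of \emph{roots}, and one \emph{trail} starts at each root.
A trail at position $p$ has the \emph{interval} $[h(p)-\Delta,h(p)+\Delta]$.
At time $t$, the observer proceeds as follows.
\begin{enumerate}
\item It announces the positions of the trails as $\mathcal L_t$, and selects $g_t$.
\item If $y_t\ne0$, it deletes the trails whose intervals miss $g_t^{-1}(y_t)$.
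\item It extends each trail by every index $i$ that keeps the word of the trail in the current block admissible for the inputs of that block. The position moves from $p$ to $f_i(p)$.
\item At the end of block $k$, it replaces each trail that began the block at $p$ and read $\sigma$ by one continuation at each point of $\Ch_k(p,\sigma)$.
\end{enumerate}
A trail is also deleted if its position after step 3 or step 4 is outside $X^\delta$.
The final positions of a phase are the roots of the next phase.
The first roots are the points of $\Gamma_{r_0}$ within $r_0$ of $\{x\in X^{\epsilon_0}:|x-\hat x|\le\epsilon\}$.
\end{define}

The \emph{orbit of a trail} is the orbit of its root under the word that it has read in the phase.

\begin{lem}
\label{lem_track}
The following statements hold for any choice of the sensor maps.
\begin{enumerate}
\item If a $\kappa$-run with $|x_0-\hat x|\le\epsilon$ stays in $X^{\epsilon_0}$ up to a time $t$ in block $k$, then some trail is within $2G^Tr_k$ of $x_t$. In particular, the error bound in (\ref{eq_goal}) holds.
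\item In a phase of length $\ell$ and radius $r$, every trail stays within $D_\ell r$ of its orbit, where $D_\ell=2\ell G^{\ell+T}$. The number of trails per root is bounded in terms of $\ell$, $T$, $\beta$, and the plant.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Suppose that a trail begins block $k$ within $r_k$ of the state, as it does for $k=0$.
Follow the extension that reads the true indices.
Its distance from the state is at most $G^T(r_k+\kappa)\le2G^Tr_k$ throughout the block.
Hence its interval contains $z_t$.
It also stays in $X^\delta$, because $\epsilon_0+2G^T\bar r\le\delta$.
So it is not deleted.
At the end of the block, the disturbances and the error in (\ref{eq_lin}) each contribute at most $\beta^Tr_k/4$.
The state is therefore within $r_{k+1}/2$ of the ellipsoid, and its nearest grid point is a child.
This completes the induction.
The error bound follows from $r_k\le\beta^{t-T}\epsilon+\kappa/\nu$.

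(2) Step 4 moves a trail by at most $2G^Tr$.
There are at most $\ell$ such moves, and each is amplified by at most $G^\ell$.
The last claim follows from (\ref{eq_children}).
\end{proof}

It remains to keep the number of trails bounded. This is the subject of the main theorems.

\begin{thm}
\label{thm_main}
Let the plant be regular, and let $\beta\in\,]0,1]$.
\begin{enumerate}
\item If $P(\beta)>\varrho\log L$, then $\beta$ is not attainable, even with an encoder.
\item If $P(\beta)<\varrho\log L$, then $\beta$ is attainable by observers with $O(\kappa^{-n})$ states whose sensor maps have a bounded number of cuts.
\end{enumerate}
The constants in (2) do not depend on $\kappa$, $\epsilon$, or $\hat x$.
\end{thm}

\begin{thm}
\label{thm_threshold}
Let the plant be regular, and let $\beta\in\,]0,1]$.
\begin{enumerate}
\item If $\bar P(\beta)<\varrho\log L$, then $\beta$ is attainable with threshold maps and $O(\kappa^{-nK})$ states, where $K$ is the bound on the list.
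\item If there is no hidden choice and $P(\beta)<\varrho\log L$, then $\beta$ is attainable with threshold maps, $K=1$, and $O(\kappa^{-n})$ states.
\end{enumerate}
\end{thm}

Thus, away from the boundary case, an encoder that knows the state, the hidden modes, and the future attains no more rates than a memoryless quantizer of $h$.

\section{Output Feedback Control System}
\label{Sec_control}

In this section, the plant also has a \emph{fixed sensor}, as in \cite{MU}.
This is an arbitrary map $H:\R^n\times Q\to Y$ into a finite set.
In a $\kappa$-run it returns the reading $H(x_t+v'_t,q_t)$, where $|v'_t|\le\kappa$.
Since $H$ may depend on the mode, it can have dropouts that are not recognizable.
A controller chooses $u_t$ after receiving the measurements of time $t$.

\begin{thm}
\label{thm_control}
Let the plant be regular with $P(1)<\varrho\log L$, and let $H$ be a fixed sensor.
There are constants $C,\kappa_0>0$ such that the following holds for every $\kappa\in\,]0,\kappa_0]$, every initial state $(\hat x,q_0)$, and every set $Z\subseteq X$.

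Suppose that some controller, which reads only $H$ and may have infinite memory, keeps all $C\kappa$-runs from $(\hat x,q_0)$ in $Z$.
Then a controller with $O(\kappa^{-n})$ states, which reads $H$ and also uses sensor maps with a bounded number of cuts, keeps all $\kappa$-runs from $(\hat x,q_0)$ within $C\kappa$ of $Z$.
If $\bar P(1)<\varrho\log L$, the same holds with threshold maps and a number of states polynomial in $1/\kappa$.
\end{thm}

The subset construction for $H$ alone ranges over the subsets of a grid.
By Theorem \ref{thm_control}, a number of extra symbols per step that does not depend on $\kappa$ reduces the design to the size of the grid itself.
No safety problem that was solvable with the stated margin is lost.

\section{Proofs of Main Theorems}
\label{Sec_proofs}

We begin with three lemmas, in all of which the plant is regular.
The first turns regularity into a quantitative estimate.

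\begin{lem}
\label{lem_sep}
For every $\eta>0$ and all sufficiently large $N$, there is $\gamma>0$ with the following property.
Let $x_0,\dots,x_N$ be an orbit in $X^\gamma$, and let $p\in\R^n$.
For all but at most $\eta N$ times $t$, the endpoint $x$ of every orbit in $X^\gamma$ of length $t$ from $p$ satisfies
\begin{align}
\label{eq_sep}
|h(x)-h(x_t)|\ge\gamma\,|x-x_t| .
\end{align}
\end{lem}

\begin{proof}
Let $N$ be so large that $(1+\mu)\omega(N)\le\eta N$, and suppose that there are counterexamples for a sequence $\gamma\to0$.
Pass to a subsequence along which the word of the orbit, the set of bad times, and a word $\sigma_t$ violating (\ref{eq_sep}) at each bad time $t$ are fixed.
We may also assume that $p\to\bar p$, that $x_t\to\bar x_t$, and that
\begin{align*}
\frac{F_{\sigma_t}(p)-x_t}{|F_{\sigma_t}(p)-x_t|}\to e_t
\end{align*}
at each bad time.
The denominator is nonzero because (\ref{eq_sep}) fails.
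All the limiting orbits lie in $X$.

If $F_{\sigma_t}(\bar p)\ne\bar x_t$, these two points have the same output.
By (R2), this happens at no more than $\omega(N)$ bad times.

At every other bad time, $F_{\sigma_t}(\bar p)=\bar x_t$ and $Dh(\bar x_t)e_t=0$.
Complete $\sigma_t$ by the last $N-t$ letters of the word of the orbit.
The completed word leads from $\bar p$ to $\bar x_N$ inside $X$, so by (R1) at most $\mu$ different completed words arise.
If bad times $s<t$ give the same completed word, then $\sigma_t=\sigma_s\tau$, where $\tau$ is the word of the orbit from time $s$ to time $t$.
Hence
\begin{align*}
F_{\sigma_t}(p)-x_t=F_\tau(F_{\sigma_s}(p))-F_\tau(x_s),
\end{align*}
and $e_t$ is parallel to the nonzero vector $DF_\tau(\bar x_s)e_s$.
Applying (R3) from the first such time shows that each completed word accounts for at most $\omega(N)$ bad times.
The total is at most $(1+\mu)\omega(N)\le\eta N$, a contradiction.
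\end{proof}

In the next two lemmas, the sensor maps depend only on $\kappa$, the radius and roots of the phase, and the data received during the phase.
The constants, including those in $O(r)$, do not depend on $\delta$, $\kappa$, $\epsilon$, or $\hat x$.
Both lemmas remain true if further trails are deleted for other reasons.

\begin{lem}[Reduction phase]
\label{lem_reduce}
Let $P(\beta)<\varrho\log L$.
There are integers $T$, $N$, and $K_1$ such that the following holds for all small $\delta$.
In a phase of length $N$ with $m$ roots, sensor maps with at most $(L-1)(\#U)^T$ cuts can be chosen so that there are at most $m/2+K_1$ final positions.
If $\bar P(\beta)<\varrho\log L$, the same conclusion holds with threshold maps.
\end{lem}

\begin{proof}
\emph{Constants.}
Choose $\theta>0$ so small that $L_1=(1/L+\theta)^{-1}$ satisfies $L_1>1$ and $P(\beta)<\varrho\log L_1$.
Choose $T$, and then $\eta>0$, such that
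\begin{align}
\label{eq_T}
c_1(\Lambda_T+1)L_1^{c_0-\varrho T}\le\tfrac14,\qquad \theta^{\eta T}\ge\tfrac12 .
\end{align}
Take $N=jT$ with $j\ge1$, and $\gamma$, from Lemma \ref{lem_sep}.

Let $(1+D_N)\delta\le\gamma$, so that the orbits of the trails lie in $X^\gamma$ by Lemma \ref{lem_track}.
For small $\delta$, the sums in (\ref{eq_Lambda}) remain at most $\Lambda_T+1$ when $X$ is replaced by $X^\delta$.
Otherwise there would be violating sums for $\delta\to0$, with a fixed input word, a fixed set of words, and convergent starting points.
The limiting orbits would lie in $X$, contradicting the definition of $\Lambda_T$.

\emph{Sensor maps.}
At a delivery, give a \emph{mark} to each surviving trail whose interval contains a cut.
Marks are inherited until the end of the phase.
Consider a trail with $a$ marks that began the current block $k$ at $p$ and has read $\tau$ since then.
For each $u\in U^T$, give it the weight
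\begin{align}
\label{eq_weight}
W_u=\theta^a\sum_\sigma\#\Ch_k(p,\sigma).
\end{align}
The sum is over the words $\sigma$ that extend $\tau$, are admissible for $u$, and keep the orbit of $p$ in $X^\delta$.
Spread each weight uniformly over the interval of its trail.
This gives one atomless measure for each $u$.
Choose $g_t$ by (F1) so that it divides all these measures equally.

\emph{Trails with few marks.}
Let $u$ be the input word that is actually applied in the block.
At a delivery, a survivor that receives no mark has its whole interval in $g_t^{-1}(y_t)$.
Such survivors carry at most $1/L$ of the total of $W_u$.
The newly marked survivors carry at most $\theta$ times that total.
So each delivery divides the total by at least $L_1$, and step 3 does not increase it.

By (\ref{eq_children}), the sum in (\ref{eq_weight}) is at most $c_1(\Lambda_T+1)$ at the start of the block.
At the end of the block it is the number of children.
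Since the block contains at least $\varrho T-c_0$ deliveries, (\ref{eq_T}) shows that the sum of $\theta^a$ over all trails is divided by at least $4$ in each block.
At the end of the phase this sum is at most $4^{-j}m$.
A trail with at most $\eta N$ marks contributes at least $2^{-j}$.
Hence at most $2^{-j}m\le m/2$ such trails survive.

\emph{Trails with many marks.}
Classify the survivors with more than $\eta N$ marks by their marked times and by one cut in their interval at each of these times.
If each sensor map has at most $c$ cuts, there are at most $(1+c)^N$ classes.

Fix one member of a class, with orbit $x^\circ$, and let $x$ be the orbit of any other member.
At every marked time,
\begin{align*}
|h(x_t)-h(x^\circ_t)|\le2\Delta+2GD_Nr=O(r).
\end{align*}
By Lemma \ref{lem_sep}, $|x_t-x^\circ_t|=O(r)$ at one of these times.
The final position of this member is therefore within $O(r)$ of $F_\tau(x^\circ_t)$ for some $t<N$ and $\tau\in I^{N-t}$.
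There are at most $NM^N$ such points, and the final positions lie in a grid $\Gamma_{r'}$ with $r'\ge\beta^Nr$.
So each class has a bounded number of final positions.
Let $K_1$ bound their total over all classes.

\emph{Threshold maps.}
If $\bar P(\beta)<\varrho\log L$, choose the constants with $\bar P$ and $\bar\Lambda_T$ in place of $P$ and $\Lambda_T$.
Replace the sum in (\ref{eq_weight}) by a single number $V$, defined by backward recursion in the block.
At the end of the block, $V=\#\Ch_k(p,\sigma)$.
Before that, $V$ is the maximum, over the next input, of the sum of $V$ over the admissible extensions that stay in $X^\delta$.
Step 3 does not increase the total weight, whichever input is applied.
At the start of the block, the maximizing inputs form a feedback rule, so $V\le c_1(\bar\Lambda_T+1)$.
There is now only one measure, and its quantiles define $g_t$.
The rest of the argument is unchanged.
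\end{proof}

A bounded list of unrelated grid points can still take many values.
The next phase ties all the candidates to one grid point.

\begin{lem}[Anchoring phase]
\label{lem_anchor}
For all positive integers $T$ and $K_2$, there is a multiple $N'$ of $T$ such that the following holds for all small $\delta$.
Consider a phase of length $N'$ and radius $r$ with at most $K_2$ roots.
\begin{enumerate}
\item Sensor maps with a bounded number of cuts can be chosen so that the final positions, if there are any, all lie within $O(r)$ of $\{F_\sigma(p):\sigma\in I^{N'}\}$ for a single root $p$.
\item If there is no hidden choice, threshold maps can be chosen so that the set of final positions has diameter $O(r)$.
\end{enumerate}
\end{lem}

\begin{proof}
Apply Lemma \ref{lem_sep} with $\eta=\varrho/(2K_2^2)$ and $N'=K_2^2\ell$, where $\ell$ is a large multiple of $T$ with $\varrho\ell>2c_0$.
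Call the resulting constant $\gamma'$, and let $(1+D_{N'})\delta\le\gamma'$.
Divide the phase into $K_2^2$ windows of length $\ell$.
Each window contains more than $\eta N'$ deliveries.
Assign a window to each ordered pair $(p,p')$ of roots, and use a constant sensor map in any remaining window.
Count time from the start of the phase, and put $\Delta'=\Delta+GD_{N'}r$.
The interval of a trail lies within $\Delta'$ of the output of its orbit.

(1) At a time $t$ in the window of $(p,p')$, let $E_t$ be the union of the intervals $[h(x)-\Delta',h(x)+\Delta']$ over the endpoints $x$ of the orbits in $X^{\gamma'}$ of length $t$ from $p$.
Let $g_t=1$ on $E_t$ and $g_t=2$ elsewhere.
This map has at most $2M^{N'}$ cuts.

Suppose that some trail survives the phase, and let $p$ be its root.
In the window of $(p,p)$, its interval is contained in $E_t$, so every delivered symbol there is $1$.
Let $x$ be the orbit of any surviving trail.
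At each delivery in this window, the interval of that trail meets $E_t$.
Hence $h(x_t)$ is within $2\Delta'$ of the output at one of the endpoints that define $E_t$.
By Lemma \ref{lem_sep}, $|x_t-F_\tau(p)|\le2\Delta'/\gamma'$ for one such time $t$ and some $\tau\in I^t$.
Appending the rest of the word of the trail to $\tau$ proves the claim.

(2) Now all trails read the same word, which the observer knows up to the current time.
In the window of $(p,p')$, place one threshold midway between the outputs of the orbits of $p$ and $p'$.
If trails from both roots survive, both outputs are within $\Delta'$ of the reported side at each delivery.
They therefore differ by at most $2\Delta'$.
By Lemma \ref{lem_sep}, the two orbits are within $2\Delta'/\gamma'$ of each other at some time.
Since they follow the same word, they end within $O(r)$ of each other, and so do the trails.
\end{proof}

We now prove the theorems.

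\begin{proof}[Proof of Theorem \ref{thm_main}]
(1) Suppose that $\beta$ is attainable with an encoder.
Fix $T$, let $(x,u)$ attain $\Lambda_T$, and let $\Sigma$ be the set of words in the corresponding sum.
(The maximum is attained because the sum is upper semicontinuous in $x$.)
Take $\hat x=x$, a small $\epsilon$, and $\kappa=\beta^T\epsilon$.
Let $B$ be the ball of radius $\epsilon$ around $x$.
For small $\epsilon$, the orbits from $B$ under the words of $\Sigma$ are runs in $X^{\epsilon_0}$.

Fix a channel sequence with at most $\varrho T+c_0$ deliveries before time $T$.
With the input word $u$, at most $L^{\varrho T+c_0}$ lists can be announced at time $T$.
By (\ref{eq_goal}), the sets $F_\sigma(B)$, $\sigma\in\Sigma$, are covered by $KL^{\varrho T+c_0}$ balls of radius $2C\beta^T\epsilon$.
For small $\epsilon$, no ball meets two of these sets whose centers $F_\sigma(x)$ differ.

The set $F_\sigma(B)$ is within Hausdorff distance $o(\epsilon)$ of an ellipsoid with semi-axes $\epsilon s_j$, where the $s_j$ are the singular values of $DF_\sigma(x)$.
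The balls that meet $F_\sigma(B)$ cover this ellipsoid once their radius is enlarged to $3C\beta^T\epsilon$.
Project onto the axes with $s_j>\beta^T$ and compare volumes.
This shows that at least $(3C)^{-n}\psi(\beta^{-T}DF_\sigma(x))$ balls meet $F_\sigma(B)$.
By (R1), at most $\mu$ words share a center.
Therefore
\begin{align*}
\Lambda_T\le\mu(3C)^nKL^{\varrho T+c_0}
\end{align*}
for every $T$, and $P(\beta)\le\varrho\log L$.

(2) Take $T$, $N$, and $K_1$ from Lemma \ref{lem_reduce}.
Put $K_2=2K_1+1$, take $N'$ from Lemma \ref{lem_anchor}, and then fix $\delta$.
The number of first roots is bounded independently of $\kappa$, $\epsilon$, and $\hat x$, because either $r_0\ge\epsilon$ or $r_0=\bar r$.
Let $m_0$ bound both this number and the number of final positions of an anchoring phase with at most $K_2$ roots.
Choose $J\ge1$ with $2^J\ge m_0$.

The observer repeats a \emph{cycle} of $J$ reduction phases followed by one anchoring phase.
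By induction, each cycle starts with at most $m_0$ roots, and its anchoring phase starts with at most $2^{-J}m_0+2K_1\le K_2$ roots.
Lemma \ref{lem_track} now gives both inequalities in (\ref{eq_goal}).

As the state of the automaton, take the radius and the roots at the start of the current cycle, together with the inputs and symbols received since then.
The cycle has bounded length, so the latter data take boundedly many values.
An anchoring phase of radius $r$ can end in only $O(r^{-n})$ sets of positions.
Indeed, there are $O(r^{-n})$ choices of the root $p\in\Gamma_r\cap X^\delta$ in Lemma \ref{lem_anchor}, and each choice confines the final positions to a bounded number of grid points.
The radii are constant if $\beta=1$, and otherwise they decrease geometrically until they reach $\kappa/\nu$.
Summing over the distinct radii gives $O(\kappa^{-n})$ states.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_threshold}]
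(1) Use only reduction phases, with threshold maps.
The number of roots never exceeds the larger of its initial value and $2K_1$, so the list is bounded by some $K$.
There are $O(r^{-nK})$ possible root sets of radius $r$, and we count the states as before.

(2) Here $\bar P=P$.
Use the cycles above with the threshold versions of both phases.
The root set has diameter $O(\epsilon+\kappa)$ at time $0$, and diameter $O(r)$ at the start of each later cycle.
There are $O(r^{-n})$ such sets of grid points, which gives $O(\kappa^{-n})$ states.
All trails read the same word and the cycle has bounded length, so $\mathcal L_t$ has diameter $O(\beta^t\epsilon+\kappa)$ at all times.
Announcing just one of its points proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_control}]
Use the observer of Theorem \ref{thm_main} with $\beta=1$, $\epsilon=\kappa$, and the single first root $\hat x$.
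All radii equal $r=\kappa/\nu$.
Put $C=3G^T/\nu$ and $\kappa_0=\epsilon_0$.

Attach to each trail a set of modes, initially $\{q_0\}$.
When the fixed sensor returns $a$, keep a mode $q$ of a trail at $p$ only if $H(p',q)=a$ for some $p'$ within $C\kappa$ of $p$.
When the trail is extended by $i$ under the input $u$, replace its modes by their successors along the edges labeled $(u,i)$.
Delete the trails with no mode left, and pool the modes of trails that end a phase at the same position.
These rules retain the true mode of the trail followed in Lemma \ref{lem_track}.
Recording the mode sets and the readings multiplies the number of states by a constant.

Call a set $\mathcal B\subseteq\R^n\times Q$ \emph{winning} if a single controller reading only $H$ keeps all $C\kappa$-runs from $\mathcal B$ in $Z$.
A winning set lies in $Z\times Q$, and its subsets are winning.
Let $\mathrm{Post}(\mathcal B,a,u)$ be the set of successors under $u$ of the states in $\mathcal B$ that can produce the reading $a$, with all disturbances at most $C\kappa$.
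If $\mathcal B$ is winning, then for every $a$ there is an input $u$ for which $\mathrm{Post}(\mathcal B,a,u)$ is winning, namely the first response of a winning controller.

Let $\mathcal B_t$ be the set of pairs formed by the position of a trail and one of its modes.
It is a function of the observer state, and $\mathcal B_0$ is winning by assumption.
After the reading $a$, our controller applies an input $u$ for which $\mathrm{Post}(\mathcal B_t,a,u)$ is winning.
Step 4 moves a trail by at most $2G^Tr\le C\kappa$.
Hence every pair created in steps 3 and 4 belongs to $\mathrm{Post}(\mathcal B_t,a,u)$, and $\mathcal B_{t+1}$ is winning.

By induction, the controller always has an input to apply, and all positions lie in $Z$.
In particular, no trail is deleted for leaving $X^\delta$.
The proof of Lemma \ref{lem_track} used the assumption $x_t\in X^{\epsilon_0}$ only to exclude such a deletion.
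So $x_t$ is always within $2G^Tr\le C\kappa$ of a position, and hence of $Z$.
For the last claim, use the observer of Theorem \ref{thm_threshold}(1) instead.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_generic}]
Regard a relation $f_i(p)=p'$ as an edge from $p$ to $p'$ with label $i$.
We apply (F3) to the map $(f_1,\dots,f_M,h)$.
Each prescribed edge among $s$ distinct points imposes $n$ conditions, and different edges constrain different values $f_i(p)$.
Conditions on the values of $h$ or on derivatives involve other coordinates, so the codimensions add.
There are countably many patterns of edges and words.
We claim that a residual set of tuples has the following properties in $X$.
\begin{itemize}
\item[(G1)] Any $s$ points span at most $s$ edges.
\item[(G2)] If $s$ points span $s$ edges, then $h$ is injective on them.
\item[(G3)] If $s$ points span at least $s-2$ edges, then $h$ takes at least $s-2n$ values on them.
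\item[(G4)] For each orbit and each $\xi_0\neq0$, the zeros in (R3) occur at no more than $2n-1$ distinct points.
\item[(G5)] If $A$ is the derivative at $p$ of one turn around a simple directed cycle through $p$, then the pair $(A^j,Dh(p))$ is observable for every $j\ge1$.
\end{itemize}

Failures of (G1), (G2), and (G3) have codimension at least $n(s+1)$, $ns+1$, and $n(s-2)+2n+1$, respectively.

For (G4), an orbit with $s$ distinct points spans at least $s-1$ edges.
For a fixed direction $\xi_0$, zeros at $2n$ distinct points impose $2n$ independent conditions on $Dh$, since every $\xi_t$ is nonzero.
The direction has $n-1$ free parameters.
The total codimension is thus at least $n(s-1)+2n-(n-1)=ns+1$.

For (G5), the cycle imposes $ns$ conditions.
The observability determinant is a nonzero polynomial in the derivatives.
To see this, let one factor of $A$ be diagonal with distinct positive entries, let the others be the identity, and let $Dh(p)=(1,\dots,1)$.
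All these failure sets are semialgebraic of codimension greater than $ns$, which proves the claim.

We verify (R1).
By (G1), a finite connected subgraph has at most one undirected cycle, and its other edges are bridges.
A directed walk crosses exactly the bridges that separate its endpoints, once each.
Its remaining edges form a single stretch along the cycle, in one sense of rotation.
The walk is therefore determined by its endpoints, its length, and this sense.
So (R1) holds with $\mu=2$.
The same description shows that at most two walks without repeated vertices join two given points.

We verify (R2).
The orbit $x_0,\dots,x_N$ and the orbits of length at most $N$ from $p$ form a graph with at most two components.
By (G3), at most $4n$ of its points share their output with another of its points.
So at most $16n^2$ different pairs $(x,x_t)$ occur in (R2).
Suppose that one pair occurs at three times.
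Then $x_t$ lies on a directed cycle.
Moreover, $x$ is reached from $p$ by walks of three different lengths, so one of them repeats a vertex, and $x$ is reachable from a directed cycle.
These cycles and the path to $x$ form a set in which every point has an incoming edge.
By (G1) and (G2), $h$ is injective on this set, a contradiction.
Hence there are at most $32n^2$ times in (R2).

We verify (R3).
By (G4), it suffices to count the zeros at one point $p$ that the orbit visits more than once.
By (G1), successive visits are separated by one turn around the same simple cycle.
The values in (R3) at these visits are thus $Dh(p)A^k\xi$, $k=0,1,\dots$, with $\xi\ne0$ and $A$ invertible.
By (G5), the indices $k$ at which they vanish contain no $n$-term arithmetic progression.
By (F2), their number is $o(N)$, uniformly over all orbits.
\end{proof}

\section{Illustrative Example}
\label{Sec_example}

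\subsection{Physical Plant}

The plant of \cite{MU} has $A=\mathrm{diag}(1/2,1/4)$, $B=[3.6056\ \ 3.9051]^T$, and $U=\{0.032,0.064\}$.
A lost input is replaced by $0$ without acknowledgment, and neither channel loses two packets in a row.
Thus
\begin{align*}
f_i(x)=Ax+0.032\,i\,B\quad(i=0,1,2),\qquad \varrho=1/2 .
\end{align*}
The square $X=[0,1/2]^2$ is invariant under all three maps.

For the adjustable sensor, let $h$ be a polynomial of degree $9$ whose $55$ coefficients are algebraically independent over $\mathbb Q$.
Almost every coefficient vector has this property, so $h$ can be arbitrarily close on $X$ to the linear output of \cite{MU}.
We do not claim regularity for that linear output itself.
The coefficients of $h$ cannot satisfy $k$ independent linear equations over a field of transcendence degree less than $k$.
In particular, $h$ is injective on $\mathbb Q^2$, and neither partial derivative vanishes on $\mathbb Q^2$.

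If two words of the same length lead from one point to the same endpoint, the second coordinate gives $\sum_t(i_t-i'_t)4^t=0$.
Since $|i_t-i'_t|\le2$, the words are equal, and (R1) holds.

For (R2), all the points involved have coordinates in the field generated by $p$ and $x_0$, which has transcendence degree at most $4$.
Polynomials of degree $9$ take arbitrary values at ten distinct points.
Hence there are at most four independent equalities between outputs, and they involve at most eight points.
If a pair $(x,x_t)$ occurred at two times $t<t'$, both points would be rational, because the identity minus $A^{t'-t}$ and the matrix $A^t-A^{t'}$ are invertible.
This is impossible, so there are at most $64$ times in (R2).

For (R3), scale $\xi_0$ so that one coordinate is $1$.
Then $x_0$ and $\xi_0$ generate a field of transcendence degree at most $3$.
Polynomials of degree $9$ have arbitrary gradients at four distinct points, so the zeros occur at no more than three distinct points.
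Suppose that two zeros occur at one point $x$.
Then $x$ is rational, and $Dh(x)$ annihilates both $A^t\xi_0$ and $A^{t'}\xi_0$.
Either these vectors are independent or $\xi_0$ lies on a coordinate axis.
In both cases a partial derivative vanishes at $x$, which is impossible.
The plant is therefore regular.

\subsection{Number of Candidates}

Let $\varphi=(1+\sqrt5)/2$.
Under any input word or feedback rule, the admissible words correspond to the loss patterns.
The number of patterns of length $T$ is a Fibonacci number, which is at least $\varphi^T$ and of the same order.
Hence
\begin{align*}
P(\beta)=\bar P(\beta)=\log\varphi+\log\max\Bigl\{1,\frac1{2\beta}\Bigr\}+\log\max\Bigl\{1,\frac1{4\beta}\Bigr\}.
\end{align*}
Since $2<\varphi^2<3$, the list can be kept bounded at every precision if and only if $L\ge3$.
Two comparators suffice, and for $L=3$ the infimum of the attainable rates is $\varphi/(2\sqrt3)\approx0.467$.

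For $L=2$, the failure is quantitative.
From $x_0=0$ and under a fixed input word, the loss patterns lead to at least $\varphi^T$ states at time $T$, any two of which are more than $0.49\cdot4^{-T}$ apart.
If every second output is lost, there are at most $2^{(T+1)/2}$ received sequences.
Take the largest $T$ with $0.49\cdot4^{-T}>2C\kappa$.
Any observer with error at most $C\kappa$ then needs $\Omega(\kappa^{-0.097})$ candidates on some run, because $\log(\varphi/\sqrt2)/\log4>0.097$.

\subsection{Output Feedback Control}

Let $H$ be the rounding sensor of \cite{MU}, saturated outside a neighborhood of $X$, and include the state of its channel in the mode.
This does not change the admissible words.
Theorem \ref{thm_control} applies with $L=3$.
With one additional three-symbol sensor, every safety problem in $X$ that is solvable with $H$ from a known initial state against disturbances of size $C\kappa$ is solved, up to $C\kappa$ and against disturbances of size $\kappa$, by a controller with $O(\kappa^{-2})$ states.

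\section{Conclusion}

For regular plants, comparing $P(\beta)$ with $\varrho\log L$ decides whether a symbolic observer can keep a bounded list that contracts at rate $\beta$, unless the two numbers are equal.
Below the threshold, a memoryless quantizer of one output, set by the observer, gives an observer whose size is proportional to that of a single grid.
The same observer gives a robustly complete design for safety under output feedback.

Several questions remain.
We do not decide the case $P(\beta)=\varrho\log L$, nor what threshold maps can achieve when $P(\beta)<\varrho\log L\le\bar P(\beta)$.
The constants come partly from compactness and may be very large.
The results concern the growth in $1/\kappa$, and useful bounds on the number of candidates are left for future work.

\end{document}
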